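# Staged Prices for Streaming Two-Stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that sees candidate models one at a time must keep a small active set, from which each of many queries later picks its own subset. This is streaming two-stage submodular maximization, whose best single-pass ratio has stood at about $1/6$ since 2018. We give a deterministic algorithm, `StagePrice`, that stores $O(\ell\log\ell)$ items for a cap of $\ell$ and any fixed accuracy. Suppose each query may use a union of $k$ independent sets of a matroid, for example any $k$ items. For additive utilities the ratio is $1-(1+1/k)^{-k}$, and we prove that this is optimal for every $k$. For monotone submodular utilities the ratio is at least $1/4$, and as $k$ grows it tends to $0.3178$, the threshold for a single function under a matroid. When each query may use any $k\ge2$ items, $1/2$ is attainable for constantly many queries and impossible for many. The ratios persist under any constant number of additional budgets, given arbitrarily small slack.

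## 1 Introduction

Many systems choose twice. An LLM service keeps a few models live and routes each request among them. A recommender caches part of its catalog and builds each user's slate from the cache. Balkanski et al. (2016) formalized this as *two-stage submodular maximization*. Mitrovic et al. (2018) posed the streaming version, in which candidates arrive one by one and a discarded candidate is lost. Their ratio is about $1/6$, usually quoted as $1/7$, and Nikolaou et al. (2025) still list it as the streaming guarantee. For a single function, $1/2$ is optimal under a cardinality constraint and $\rho_\star\approx0.3178$ is attainable under a matroid. **How much must the second stage cost in a stream?**

There are two obstacles. The value of an active set is not submodular, so marginal gains do not certify that a discarded item was unimportant. Also, the queries compete for shared capacity, and the right price for that capacity depends on the part of the stream not yet seen.

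Our setting is motivated by `StageRoute` (Li and Li, 2025), a bandit algorithm for streaming LLMs. It separates staged deployment from per-query routing. Its analysis gives each stage a dual price for the budget and compares against a virtual deployment. Our algorithm for the streaming approximation problem also has stages and prices. Each query routes by its own rule and reports only a *bid* for an arriving item. Deployment proceeds in a constant number of stages, each with fixed prices.

Define
$$\alpha_k=1-\Big(1+\frac1k\Big)^{-k},\qquad \rho_k=\max_{x\ge1}\frac{1-(1+x/k)^{-k}}{1+x},\qquad \beta_k=\frac12\Big(1-\Big(\frac{k-1}{k+1}\Big)^k\Big).$$
Then $\rho_1=1/4$ and $\rho_k\uparrow\rho_\star=\max_{x>0}\frac{1-e^{-x}}{1+x}$. Also $\beta_2=4/9$ and $\beta_k\to(1-e^{-2})/2$.

Our contributions are the following.

- **Algorithm.** We reduce deployment under any constant number of budgets to a primal-dual inequality for one query, with arbitrarily small loss.
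- **Thresholds.** We determine the optimal ratio for additive utilities, for constantly many queries, and for a single submodular function under several budgets with slack. For submodular utilities and $k$-fold matroids, we reach the single-function threshold as $k\to\infty$.
- **Separation.** Under cardinality constraints, the two-stage problem is strictly harder than the one-stage problem.

**Table 1.** Single-pass ratios with near-linear memory, up to an arbitrarily small additive loss. Entries marked † use the single-function lower bound of arXiv:2612.11684.

| Utilities | Routing | Earlier | This paper | Cannot be beaten |
|---|---|---|---|---|
| additive | $k$-fold matroid | $1/2$ | $\alpha_k$ | $\alpha_k$ |
| submodular | any matroid | $\approx1/6$ | $1/4$ | $\rho_\star$ † |
| submodular | $k$-fold matroid, $k\to\infty$ | $\approx1/6$ | $\rho_\star$ | $\rho_\star$ † |
| submodular | any $k$ items | $\approx1/6$ | $\rho_k$ | $\beta_k$ |
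| submodular, $2\le m=O(1)$ queries | any $k$ items | below $1/2$ | $1/2$ | $1/2$ |
| submodular, $d$ budgets with slack | unrestricted | $\approx1/(d+1)$ | $1/2$ | $1/2$ |

## 2 System Model

**Items and budgets.** There are $n$ items, arriving in adversarial order. Item $e$ has a cost vector $c(e)\in[0,1]^d$. A set $S$ is *feasible* if every coordinate of $c(S)=\sum_{e\in S}c(e)$ is at most $1$. The first budget is the cap: $c_1(e)=1/\ell$ for all $e$. The standard problem has $d=1$.

**Queries and routing.** Query $i\in[m]$ has a matroid $\mathcal M_i$ and a monotone submodular utility $f_i$ with $f_i(\emptyset)=0$. A set is *routable* for $i$ if it is a union of $k$ independent sets of $\mathcal M_i$. Taking $k=1$ gives an arbitrary matroid constraint. Taking the uniform matroid of rank one gives "any $k$ items". The objective is
$$G(S)=\sum_{i=1}^m\max\{f_i(T):T\subseteq S\text{ is routable for }i\},$$
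and $\mathrm{OPT}$ is its maximum over feasible sets. The function $G$ is monotone and subadditive. We write $f(e\mid Z)=f(Z\cup\{e\})-f(Z)$.

With additive utilities and any $k$ items, routing is, up to scaling, the routing LP of Li and Li with throughput limits $1/k$ and no cost constraint.

**Memory.** Memory is the number of stored items, including the current one. Value and independence oracles may be called on stored items only. A dropped item cannot be recovered, and the output must consist of stored items. An algorithm has *ratio* $r$ if $\mathbb E\,G(S)\ge r\cdot\mathrm{OPT}$ on every instance.

## 3 `StagePrice`: Stage-Based Pricing and Routing

**Routing phase.** A *list* is a sequence of distinct items in arrival order. A *side branch* of a list $S$ is a pair of lists $(P,P')$ such that $P$ is a prefix of both $S$ and $P'$. The queries communicate with the deployment phase through the following interface.

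**Definition 1.** A *bidding scheme with ratio $r\le1$* assigns to each list $S$ a value $W(S)$, a dual value $\Gamma(S)$, and bids $b(e\mid S)\ge0$ for later items $e$. It has $W(\emptyset)=\Gamma(\emptyset)=0$ and three properties.

- **(P1)** Appending $e$ to $S$ gives increments with $\Delta\Gamma\ge0$ and $b(e\mid S)+\Delta\Gamma\le\Delta W$.
- **(P2)** Let $(P_j,P'_j)$ be side branches of $S$, and let $O$ be a set of items. For each $o\in O$, let $L_o$ be a prefix of $S$ or of some $P'_j$ whose items all precede $o$. Then
$$rG(O)\le\Gamma(S)+\sum_j\big(\Gamma(P'_j)-\Gamma(P_j)\big)+\sum_{o\in O}b(o\mid L_o).$$
- **(P3)** For each $S$ there are weights $u(e)\ge0$ with $u(S)\ge W(S)$ and $G(S')\ge u(S')$ for all $S'\subseteq S$.

Appendix B.1 constructs such schemes.

**Deployment phase.** Let $1/\varepsilon\ge4$ be an integer, and put
$$\eta=8/\varepsilon^2,\qquad\delta=\varepsilon^3/(8d),\qquad\kappa=\varepsilon\delta/d.$$
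An item is *small* if $\|c(e)\|_1\le\delta$, and *large* otherwise. Values and bids are measured in units of a guessed scale $v$. A stage extends the current list $S$ by one of two kinds of rule.

- A *price rule* is a vector $\tau\in[0,8/\varepsilon]^d$ whose entries are multiples of $\varepsilon/d$. It appends each small arriving item with $b(e\mid S)\ge\langle\tau,c(e)\rangle$. The stage closes once it has raised $W$ by at least $\kappa$ or spent at least $\delta$ in $\ell_1$ cost.
- A *match rule* is a pair $(y,\gamma)\in[0,1]\times[0,1]^d$ whose entries are multiples of $\kappa$. It appends the first item with $b(e\mid S)\ge y$ and $c(e)\le\gamma$, and then closes.

**Algorithm 1: `StagePrice`**

1. Let $\mu$ be the largest $G(\{e\})$ seen so far. Keep one tree for each power of two $v\in[\mu,\ell\mu/\varepsilon]$. A new tree has a closed root holding the empty list, and starts reading at the current item.
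2. Give each closed node of depth less than $2/\kappa$ one open child per rule. The child inherits the list and reads the items that arrive after its parent closed.
3. Offer each arriving item to every open node.
4. At the end, consider the closed nodes whose cost is at most $1+2\varepsilon$ in every coordinate. Take one with the largest unscaled $W$, prune it as in Appendix B.3, and return it.

## 4 Theoretical Results

### 4.1 Upper Bound

Call a budget a *count* if its nonzero costs all equal $1/q$ for one integer $q$. Call it *fine* if all its costs are at most $\varepsilon$.

**Theorem 1.** *`StagePrice` is deterministic, makes one pass, and stores $(d/\varepsilon)^{O(d^3/\varepsilon^4)}\,\ell\log(2\ell)$ items. It runs in polynomial time for fixed $d$ and $\varepsilon$. Its output satisfies $G(S)\ge(r-25d\varepsilon)\,\mathrm{OPT}$, where*

1. *$r=\alpha_k$ for additive utilities;*
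2. *$r=\rho_k$ for monotone submodular utilities;*
3. *$r=1/2$ whenever $G$ is submodular and can be evaluated, as under unrestricted routing.*

*Count budgets, including the cap, and fine budgets are met exactly. Every other budget is met within a factor $1+2\varepsilon$.*

**Corollary 1.** *If $m$ is constant and each query may use any $k$ items, then for every fixed $\varepsilon>0$ the ratio $1/2-\varepsilon$ is attainable under the cap with $O(\ell\log 2\ell)$ stored items.*

*Proof.* Replace item $e$ by the pairs $(e,I)$ for $I\subseteq[m]$. Charge such a pair $1/\ell$ in the cap, and $1/k$ in a new budget for each $i\in I$. The function
$$X\mapsto\sum_if_i(\{e:(e,I)\in X\text{ for some }I\ni i\})$$
is monotone submodular. Its maximum under these $m+1$ count budgets is $\mathrm{OPT}$, and every feasible $X$ gives a deployment of at least the same value. Apply Theorem 1(3). ∎

**Why existing analyses do not apply.** A price that admitted exactly $\ell$ items would prove the theorem for $d=1$, by (P1) and (P2). Such a price need not exist. Bids depend on earlier admissions, so two nearly equal prices can admit very different numbers of items. The usual sieve argument treats full and unfilled runs separately, which loses a constant factor here.

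**Proof ideas.** We exhibit one good path in the tree. Its price is proportional to the amount by which its spending is ahead of the optimum's. This is gradient ascent on the dual, and it balances spending and bids together.

The price should fall whenever optimal items pass, but the tree cannot afford to guess stream positions. We therefore abandon any stage that would run too far, and retain it only as a side branch in the analysis. It has gained less than $\kappa$, so by (P2) it certifies its rejections almost for free. Appendix B gives the full proof.

### 4.2 Lower Bound

**Theorem 2.** *Let $k\ge1$ and $1/\varepsilon\ge4$ be integers, let $\ell=k/\varepsilon^2$, and let $n$ be a multiple of $\ell$. Let $d=1$, and let each query use any $k$ items. For some $m=O(\ell\log n/\varepsilon^2)$, every randomized single-pass algorithm that stores at most $\varepsilon n/\ell^2$ items has ratio*

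1. *at most $\alpha_k+8\varepsilon$ for additive utilities;*
2. *at most $\beta_k+8\varepsilon$ for coverage utilities.*

*This holds with unlimited time and unlimited auxiliary memory.*

Part 1 matches Theorem 1(1). For $k=1$ the hard objective $G$ is a single coverage function, so Theorem 1(3) and Corollary 1 (taking $k=\ell$ there) are also optimal. Part 2 rules out $1/2$ for every $k\ge2$.

**Proof ideas.** The stream comes in rounds, and each round hides one optimal bundle among many decoys. A query stops valuing new items once a hidden bundle has served it. The stored decoys must therefore reach the query first, and the number that do is essentially geometric. Appendix C gives the full proof.

**Proposition 1.** *Fix $k$. Suppose a single-pass algorithm has ratio $r$ for submodular utilities and $k$-fold matroids, and stores $M(\ell)$ items. Then, ignoring running time, ratio $r$ is attainable in one pass for one monotone submodular function under any matroid of rank $q$, with $M(kq)$ stored items.*

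*Proof.* Replace each element by $k$ parallel copies, and set $m=1$ and $\ell=kq$. Give a set $T$ of copies the utility $F(y_T)$. Here $F$ is the multilinear extension, and $y_T(e)$ is the fraction of the copies of $e$ that lie in $T$. The partial derivatives of $F$ are nonnegative and nonincreasing, so this utility is monotone submodular. It can be evaluated from the stored elements.

The set of all copies of an independent set is routable, so the optimum does not decrease. If $T$ is routable, then $y_T$ lies in the matroid polytope. Pipage rounding (Calinescu et al., 2011) then gives an independent set within its support of value at least $F(y_T)$. ∎

**Discussion.** The single-function ratio $\rho_\star$ of Feldman et al. (2022) was recently shown to be optimal for near-linear memory (arXiv:2612.11684). With Proposition 1, this makes Theorem 1(2) optimal as $k\to\infty$. None of our proofs uses that result.

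## 5 Conclusion

Staged prices turn a guarantee for one query into a guarantee for a shared deployment. They give the exact single-pass threshold for additive utilities and for constantly many queries, and the limiting threshold for submodular utilities under $k$-fold matroids. We have not determined the threshold for submodular utilities under arbitrary matroids, or under cardinality routing with many queries; Table 1 shows these gaps. The dependence of the memory on $\varepsilon$ is exponential, and we do not know whether it must be.

## Appendix A: Related Work

### A.1 Two-Stage and Streaming Maximization

Stan et al. (2017) study the offline two-stage problem under matroids. Nikolaou et al. (2025) let the queries, rather than the items, arrive online.

For one function under a cardinality constraint, the sieve of Badanidiyuru et al. (2014) gives $1/2$, which is optimal (Feldman et al., 2023). The sieve also covers additive utilities, since $G$ is then submodular. For one knapsack, arXiv:2612.11684 obtains $1/2$ without slack. For $d$ knapsacks, earlier ratios are about $1/(2d+1)$ and $1/(d+1)$ (Yu et al., 2016; Wang et al., 2019). Buchbinder et al. (2026) treat random arrival order.

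### A.2 Sources of the Techniques

Our bidding schemes adapt known single-function rules. Freezing an item's marginal value on arrival is due to Chakrabarti and Kale (2015). Exponential thresholds and the constant $\alpha_k$ come from online matching (Kalyanasundaram and Pruhs, 2000; Feldman et al., 2009). Their submodular versions appear in Chan et al. (2017) and Ene and Nguyen (2022). Independent sets indexed by weight level appear in Feldman et al. (2022).

Guessing one threshold per optimal item, as our match rules do, follows Huang et al. (2022), whose memory is exponential in the solution size. Dual gradient steps are standard in stochastic online allocation (Agrawal and Devanur, 2015). The new step is to simulate them on an adversarial stream with a tree whose size is independent of $n$ and $\ell$.

The lower bound combines hidden items among decoys (Huang et al., 2022; Feldman et al., 2023), retirement of served demand (Kapralov, 2013), and the partition system of Feige (1998).

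## Appendix B: Technical Analysis

### B.1 Bidding Schemes

**Lemma 1.** *In each case of Theorem 1 there is a bidding scheme with the stated ratio, computable in polynomial time from the list.*

*Proof.* We use one fact twice. Suppose $f$ is monotone submodular, $Z_j\subseteq Z\cap Z'_j$ for each $j$, and each set $Z_o$ is contained in $Y=Z\cup\bigcup_jZ'_j$. Then $f(O)\le f(Y)+\sum_of(o\mid Y)$ gives
$$f(O)\le f(Z)+\sum_j\big(f(Z'_j)-f(Z_j)\big)+\sum_{o\in O}f(o\mid Z_o).\tag{1}$$

*Case 3.* Take $W=G$, $\Gamma=G/2$ and $b(e\mid S)=G(e\mid S)/2$. Let $u(e)$ be the marginal value of $e$ when it was appended. Property (P1) is immediate, (P2) is (1), and (P3) follows from submodularity.

*Cases 1 and 2.* The three properties are preserved by sums, so consider one query $(f,\mathcal M)$. In case 1, put $x=a=1$. In case 2, let $x\ge1$ attain $\rho_k$ and put $a=1+1/x$. Define
$$E=(1+x/k)^k,\qquad t_h=\frac{(1+x/k)^h-1}{E-1}\quad(0\le h\le k).$$
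In both cases the stated ratio equals $r=(E-1)/(axE)$.

The query keeps a set $Z$. For each level $\lambda>0$ it also keeps disjoint independent sets $I_1^\lambda,\dots,I_k^\lambda$. All these sets start empty.

For a new item $e$, let $w=f(e\mid Z)$. Let $h(\lambda)$ be the largest $h\le k$ such that each of $I_1^\lambda,\dots,I_h^\lambda$ spans $e$. Set
$$\theta=\int_0^wt_{h(\lambda)}\,d\lambda,\qquad b(e\mid S)=r\,(w-a\theta)^+.$$
If $e$ is appended to $S$ and this bid is positive, the query adds $e$ to $Z$ with weight $w$. It also adds $e$ to $I^\lambda_{h(\lambda)+1}$ for every $\lambda\le w$ with $h(\lambda)<k$. Otherwise its state is unchanged. The sets depend on $\lambda$ only through which weights are at least $\lambda$, so the state has polynomial size.

Define
$$W=\int_0^\infty\sum_{h=1}^k|I_h^\lambda|\,d\lambda,\qquad D=k\int_0^\infty\sum_{h=1}^k(t_h-t_{h-1})|I_h^\lambda|\,d\lambda.$$
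Let $\Gamma=rD$ in case 1, and $\Gamma=r(f(Z)+aD)$ in case 2.

*(P1).* Clearly $\Delta\Gamma\ge0$, and there is nothing more to prove when the bid is zero. For $h<k$,
$$x(1-t_h)+k(t_{h+1}-t_h)=\frac{xE}{E-1}=\frac1{ar},$$
while $1-t_k=0$. Integrating over $\lambda\in(0,w]$ gives
$$\Delta W=ar\big(x(w-\theta)+\Delta D\big).$$
In case 1, this says $\Delta W-\Delta\Gamma=b$. In case 2, it gives $\Delta W-\Delta\Gamma=r(xw-(x+1)\theta)=xb\ge b$.

*(P2).* Let $T\subseteq O$ be a best routable set, and let $w_o,\theta_o$ be computed from $L_o$. Let $Y_h^\lambda$ be the union of the sets $I_h^\lambda$ of the lists $S$ and $P'_j$. These sets only grow along a list. Hence
$$\theta_o\le\int_0^\infty\sum_h(t_h-t_{h-1})\,\mathbf 1[o\in\mathrm{span}(Y_h^\lambda)]\,d\lambda$$
and
$$|Y_h^\lambda|\le|I_h^\lambda(S)|+\sum_j\big(|I_h^\lambda(P'_j)|-|I_h^\lambda(P_j)|\big).$$
Since $T$ is a union of $k$ independent sets, at most $k|Y_h^\lambda|$ of its items lie in $\mathrm{span}(Y_h^\lambda)$. Therefore
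$$\sum_{o\in T}\theta_o\le D(S)+\sum_j\big(D(P'_j)-D(P_j)\big).\tag{2}$$
Also $rw_o\le ra\theta_o+b(o\mid L_o)$. In case 1, combine this with (2) and $f(T)=\sum_{o\in T}w_o$. In case 2, combine it with (2) and with (1) applied to $T$. The bids of $O\setminus T$ are nonnegative, so (P2) follows.

*(P3).* The routable sets form a matroid, by the matroid union theorem. In this matroid, the items of $Z$ with weight at least $\lambda$ have rank at least $\sum_h|I_h^\lambda|$. So the greedy algorithm finds a routable $T\subseteq Z$ of weight at least $W$.

Let $u$ equal the weight on $T$ and zero elsewhere. Each weight is a marginal value relative to all earlier items of $Z$. Submodularity then gives $f(T\cap S')\ge u(S')$. ∎

### B.2 A Good Path in the Tree

**Lemma 2.** *Consider the tree of scale $v$, in units where $v=1$. Let $O$ be a feasible set of items read by this tree, with $G(O)\le1$. Then some closed node $S$ has $\|c(S)\|_\infty\le1+2\varepsilon$ and $W(S)\ge rG(O)-10\varepsilon$.*

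*Proof.* We first allow unbounded depth and unbounded prices. We then check that the path we construct lies in the actual tree.

**Groups.** Split $O$, in arrival order, into consecutive groups. Each large item is a group by itself. Each maximal run of small items is cut into *chunks* of $\ell_1$ cost at most $2\delta$, all but the last of which cost at least $\delta$. Since $\|c(O)\|_1\le d$, there are at most $d/\delta$ large items. The number of groups is at most $2d/\delta+1\le3\varepsilon/\kappa$.

**The walk.** Start at the root with $Q=0\in\mathbb R^d$. Let $\tau(Q)$ be $\eta Q^+$, with each entry rounded up to a multiple of $\varepsilon/d$. Process the groups in order, and stop at once if the current node has $W\ge1$. We maintain the invariant that, when a group is taken up, the current node closed before that group's first item arrived.

- *A large item $o$.* Let $y$ be $\min\{b(o\mid S),1\}$ rounded down, and let $\gamma$ be $c(o)$ rounded up, both to multiples of $\kappa$. Put $L_o=S$ and move to the child with rule $(y,\gamma)$. This child closes no later than the arrival of $o$, because $o$ satisfies the rule.
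- *A chunk $C$ whose last item arrives at time $t$.* Consider the child with price $\tau(Q)$. If it closes by time $t$, move to it, add the cost of its stage to $Q$, and repeat. Otherwise stay at $S$, record the side branch $(S,P')$, where $P'$ is that child's list just after time $t$, and subtract $c(C)$ from $Q$.

Both steps preserve the invariant. Each $o\in C$ is examined by exactly one of the stages considered while $C$ is processed. Let $L_o$ be that stage's list just before $o$ arrives.

**Cost.** Every price stage has $\ell_1$ cost at most $2\delta$. Fix a coordinate $j$, and call a price stage on the path *high* if it starts with $Q_j\ge\varepsilon/2$. Its $j$-th price is then at least $4/\varepsilon$.

Before the last stage of the path we have $W<1$, so by (P1) the bids accepted until then sum to less than $1$. The high stages other than the last stage therefore spend at most $\varepsilon/4$ in coordinate $j$ altogether. Just after a price stage that is not high, $Q_j\le\varepsilon/2+2\delta$. It follows that at all times
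$$Q_j\le\varepsilon/2+2\delta+\varepsilon/4+2\delta\le\varepsilon.$$
So every price used is at most $\eta\varepsilon=8/\varepsilon$.

The price stages cost $Q$ plus the cost of the completed chunks. Each match stage costs at most $\kappa$ more than its large item in each coordinate. Hence
$$c_j(S)\le c_j(O)+\varepsilon+\kappa d/\delta\le1+2\varepsilon.$$

**Depth.** At most $1/\kappa$ price stages close by value, and at most $2d/\delta$ close by cost. There are at most $d/\delta$ match stages. The total is at most $2/\kappa$, so the path lies in the tree.

**Value.** If the walk stops with $W\ge1$, we are done. Otherwise let $S$ be its final node. Let $A$ be the sum of the bids of the items of $S$ when they were appended, and let $B=\sum_{o\in O}b(o\mid L_o)$. Define the *surplus* of an item accepted in a price stage on the path as its bid minus $\langle\tau,c(e)\rangle$. Surpluses are nonnegative.

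We compare $A$ and $B$ step by step.

- A price stage that starts at $Q$ and has cost $z$ contributes to $A$ at least $\eta\langle Q^+,z\rangle$ plus the surpluses of its items.
- A large item contributes to $B$ at most $\kappa$ more than its match stage contributes to $A$. Indeed its bid was below $1$, since otherwise the walk would have stopped.
- For a chunk $C$, let $Q$ be the vector just before $c(C)$ is subtracted. Prices only rise while $C$ is processed. So a rejected $o\in C$ contributes at most $\langle\tau(Q),c(o)\rangle$ to $B$. An item accepted on the path during this processing contributes at most that amount plus its surplus. The items accepted on the side branch contribute less than $\kappa$ in total, by (P1), because that stage had not closed.

Let $z_1,z_2,\dots$ be the signed updates of $Q$, and let $Q^{(s)}$ be its value before update $s$. Every surplus charged to $B$ also appears in $A$. Rounding the prices adds at most $(\varepsilon/d)\|c(O)\|_1\le\varepsilon$. The terms $\kappa$, one per group, add at most $3\varepsilon$. Thus
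$$B-A\le4\varepsilon-\eta\sum_s\langle(Q^{(s)})^+,z_s\rangle.$$

The function $U(Q)=\frac12\|Q^+\|_2^2$ has the $1$-Lipschitz gradient $Q^+$. Therefore
$$0\le U(Q_{\rm final})-U(0)\le\sum_s\langle(Q^{(s)})^+,z_s\rangle+\tfrac12\sum_s\|z_s\|_2^2.$$
Here $\|z_s\|_1\le2\delta$ and $\sum_s\|z_s\|_1\le3d$, so the last term is at most $3d\delta$. Since $\eta d\delta=\varepsilon$, we obtain $B-A\le7\varepsilon$.

By (P1), $\Gamma(S)\le W(S)-A$, and each side branch raises $\Gamma$ by less than $\kappa$. Now (P2) gives
$$rG(O)\le W(S)-A+3\varepsilon+B\le W(S)+10\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 1

**Scale.** Assume $\mathrm{OPT}>0$, and let $v$ be the power of two in $[\mathrm{OPT},2\,\mathrm{OPT})$. At the end of the stream $\mu\le\mathrm{OPT}\le\ell\mu$, so the tree of scale $v$ is created and never deleted. Every item that it missed has $G(\{e\})<\varepsilon v/\ell$.

By subadditivity, the part of an optimal set that this tree reads has value at least $\mathrm{OPT}-\varepsilon v$. By Lemma 2, the selected node has unscaled value
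$$W\ge r\,\mathrm{OPT}-11\varepsilon v\ge(r-22\varepsilon)\,\mathrm{OPT}.$$

**Pruning.** Take the weights $u$ from (P3), and treat the violated count and fine budgets in turn.

- For a count with limit $q$, at most $(1+2\varepsilon)q$ items have nonzero cost. Keep the $q$ heaviest of these.
- For a fine budget $j$, delete items of positive cost in increasing order of $u(e)/c_j(e)$ until the budget holds. This removes cost at most $3\varepsilon$ from a total that exceeds $1$.

Each step loses at most a $3\varepsilon$ fraction of the weight. By (P3), the output has value at least $(r-22\varepsilon-3d\varepsilon)\,\mathrm{OPT}\ge(r-25d\varepsilon)\,\mathrm{OPT}$.

**Resources.** There are $(d/\varepsilon)^{O(d)}$ rules, and the depth is $O(d^2/\varepsilon^4)$. Each stage adds at most $\max\{1,2\delta\ell\}\le\ell$ items. At most $O(\log(\ell/\varepsilon))$ trees exist at any time. These facts give the memory bound, and with Lemma 1 they give the running time. ∎

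## Appendix C: Lower Bound for Streaming Deployment

We prove both parts of Theorem 2 together. Let $M\le\varepsilon n/\ell^2$ be the memory. Divide $G$ by $m$, so that it is an average over queries.

**Step 1: Construction of hard instances.** There are $L=1/\varepsilon^2$ rounds, each with $N=n/\ell$ bundles of $k$ items. Item $(j,a,s)$ is member $s$ of bundle $a$ in round $j$. Items are ordered by $j$, then $s$, then $a$. A round thus consists of $k$ *blocks*, and each block contains one item of every bundle. In each round, a *hidden* bundle $h_j\in[N]$ is chosen uniformly and independently.

The $m$ queries are drawn independently of each other and of $h$. A query consists of a uniform start round $\sigma\in[L]$ and independent marks $\xi_{j,a}\sim\mathrm{Bernoulli}(\varepsilon)$. Its end round $\sigma'$ is the first $j\ge\sigma$ with $\xi_{j,h_j}=1$, or $\infty$ if there is none. Its *relevant* items are
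$$R=\{(j,a,s):\sigma\le j\le\sigma',\ \xi_{j,a}=1\}.$$
Let $H\subseteq R$ be the hidden bundle of round $\sigma'$, with $H=\emptyset$ if $\sigma'=\infty$. The utilities for the two parts are
$$f(T)=\frac{|T\cap R|}{k}\qquad\text{and}\qquad f(T)=1-\Big(1-\frac{|T\cap H|}{k}\Big)\Big(1-\frac1k\Big)^{|(T\cap R)\setminus H|},$$
where $0^0=1$.

The second is a coverage function for the uniform measure on $[k]\times[k]^{R\setminus H}$. Member $s$ of $H$ covers the points whose first coordinate is $s$. Each other relevant item covers the points where its own coordinate is $1$.

The hidden bundles contain $Lk=\ell$ items, and they give value $1$ to every query with $\sigma'<\infty$. Hence
$$\mathbb E\,\mathrm{OPT}\ge1-\frac1L\sum_{t\ge1}(1-\varepsilon)^t\ge1-\varepsilon.\tag{3}$$

**Step 2: The hidden items are dropped.** Fix a round $j$. Condition on all start rounds and marks, on the algorithm's randomness, and on $h_1,\dots,h_{j-1}$. This determines which items of rounds $1,\dots,j$ are relevant to each query.

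Define a *reference run* through round $j$, in which the oracles treat no item of round $j$ as a member of $H$. This run does not depend on $h_j$. Its answers agree with the true ones on every set that contains at most one item of bundle $(j,h_j)$.

At the ends of the $k$ blocks of round $j$, the reference run stores items from at most $kM$ bundles in total. With probability at least $1-kM/N$, bundle $(j,h_j)$ is not among them. In that case the reference run never stores two of its items together. The real run then coincides with the reference run, and it ends the round with no item of that bundle.

By a union bound over rounds, the output contains no hidden item except with probability at most $LkM/N=\ell^2M/n\le\varepsilon$.

**Step 3: The value of decoys.** Fix $h$ and a set $S$ of at most $\ell$ items, none of them hidden. Let $x_j$ be the number of its items in round $j$. A random query receives $\psi(|S\cap R|)$, where in the two parts
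$$\psi(y)=\min\{y,k\}/k\qquad\text{and}\qquad\psi(y)=1-(1-1/k)^{\min\{y,k\}}.$$
In both cases $\psi$ takes values in $[0,1]$, and its increments are nonincreasing and lie in $[0,1/k]$. So $\Psi(\lambda)=\mathbb E\,\psi(\mathrm{Poi}(\lambda))$ is nondecreasing, concave and $(1/k)$-Lipschitz.

Extend the marks of hidden bundles independently beyond round $L$, and set $x_j=0$ there. The lifetime $K=\sigma'-\sigma+1$ is then geometric with parameter $\varepsilon$. It is independent of $\sigma$ and of the marks of the bundles that meet $S$. Condition on $(\sigma,K)$, and let $X=\sum_{j=\sigma}^{\sigma+K-1}x_j$.

Suppose $q$ items of $S$ share one mark. Giving them independent marks $\xi_1,\dots,\xi_q$ can only increase the expectation of $\psi$. This follows from Jensen's inequality, since $\sum_i\xi_i$ is the average of the variables $q\xi_i$.

The conditional value is therefore at most $\mathbb E\,\psi(\mathrm{Bin}(X,\varepsilon))$. The laws $\mathrm{Bin}(X,\varepsilon)$ and $\mathrm{Poi}(\varepsilon X)$ are within $\varepsilon$ in total variation (Barbour and Hall, 1984). So the conditional value is at most $\Psi(\varepsilon X)+\varepsilon$.

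Given $K$, each round is counted for at most $K$ values of $\sigma$. Hence $\mathbb E[X\mid K]\le K\ell/L=Kk$. We may also write $K=\lceil\zeta/\ln\frac1{1-\varepsilon}\rceil$ with $\zeta\sim\mathrm{Exp}(1)$, so that $\varepsilon K\le\zeta+\varepsilon$. Concavity and the Lipschitz bound give
$$\mathbb E\,\psi(|S\cap R|)\le\mathbb E\,\Psi(\varepsilon Kk)+\varepsilon\le r^*+2\varepsilon,\qquad\text{where }r^*=\mathbb E\,\Psi(k\zeta).$$

A $\mathrm{Poi}(k\zeta)$ variable is at least $y$ with probability $(k/(k+1))^y$. In the two parts, therefore,
$$r^*=\sum_{y=1}^k\frac1k\Big(\frac k{k+1}\Big)^y=\alpha_k\qquad\text{and}\qquad r^*=\sum_{y=1}^k\frac1k\Big(1-\frac1k\Big)^{y-1}\Big(\frac k{k+1}\Big)^y=\beta_k.$$

**Step 4: Combining the bounds.** Take $m=\lceil(\ell\ln(n+1)+\ln(1/\varepsilon))/(2\varepsilon^2)\rceil$. Given $h$, apply Hoeffding's inequality and a union bound over the at most $(n+1)^\ell$ sets considered in Step 3. Except with probability $\varepsilon$, all of them have $G(S)\le r^*+3\varepsilon$.

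Since $G\le1$, Step 2 shows that the algorithm's expected value is at most $r^*+5\varepsilon$. By (3), its ratio is at most $(r^*+5\varepsilon)/(1-\varepsilon)\le r^*+8\varepsilon$. ∎
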